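# MEMORY AND THE CONVERGENCE OF GRADIENT-LIKE METHODS FOR CONVEX MINIMIZATION IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Feasible direction methods that choose the step by minimization are known to converge in infinite-dimensional spaces when the gradient is Lipschitz continuous [9] or uniformly continuous [3, 14]. In a remark following Theorem 2.1 of [3], Daniel notes that one may also minimize over the simplex spanned by the last few iterates and the end point of the current direction. In his analysis the old iterates do no harm, but they contribute nothing. We ask whether they can contribute something. *Can memory of old iterates replace uniform continuity of the gradient, and if so, which iterates must be kept?*

Let $C$ be a nonempty, bounded, closed, convex subset of a real Hilbert space $\mathcal H$, with diameter $D$. Let $f$ be convex and differentiable on an open convex set containing $C$. For $x_n$ in $C$ write $g_n=\nabla f(x_n)$. A direction $p_n=x_n'-x_n$ is *feasible* if $x_n'$ lies in $C$ and $z_n\equiv\langle -g_n,p_n\rangle\ge0$. The sequence $\{x_n\}$ is *minimizing* if $f(x_n)\to\min_C f$.

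**Definition 1.1** A *memory* is a sequence of index sets with $S_{-1}=\emptyset$ and $n\in S_n\subset S_{n-1}\cup\{n\}$. An index $j$ is *permanent* if $j\in S_n$ for all $n\ge j$. The *simplex step* takes for $x_{n+1}$ a minimizer of $f$ over the convex hull of $x_n'$ and the points $x_j$, $j\in S_n$.

Thus $S_n=\{n\}$ gives exact line search, and $S_n=\{n-k,\dots,n\}$ gives Daniel's proposal.

**Definition 1.2** A *storage rule* determines $S_n$ as a function of the data $(x_j,x_j',f(x_j),g_j)$, $j\le n$. It is *forgetful* if, whatever the data, only finitely many indices are permanent.

A rule which stores a bounded number of iterates is forgetful, however it selects them. We prove the following for the conditional gradient method and for the variable metric projected gradient method of [3].

(a) If $f$ is Fréchet differentiable and infinitely many indices are permanent, however sparse they are, then the simplex step yields a minimizing sequence.

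(b) For every forgetful rule there are a set $C\subset\ell^2$ and a strongly convex $C^\infty$ functional, Lipschitz on bounded sets, for which it does not.

(c) If $f$ is only required to be Gâteaux differentiable, every storage rule fails on some problem.

By (b), uniform continuity cannot be deleted from the theorems on exact line search in [3, 14]. We know of no earlier result like (a) or (b). Backtracking has been analyzed without smoothness constants in finite dimensions [15], and with variable metrics in Hilbert space under a uniform continuity hypothesis [13]. The conditional gradient method can fail for nondifferentiable $f$ [12]. In the smooth examples of [1] its iterates diverge but its values converge. Simplicial decomposition [6, 7] stores the points $x_j'$ rather than the iterates.

The nearest relatives of (a) and (c) concern greedy approximation in Banach spaces. The Chebyshev greedy algorithm, which keeps every direction, converges in reflexive spaces whose norm is Fréchet differentiable and has the Kadec–Klee property [4]. Examples of divergence of greedy algorithms for norms that are merely smooth go back to [5].

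We first treat general feasible directions and then apply the results to the two direction algorithms.

## 2. Step-length using permanent iterates.

The simplex step need not be computed exactly. We require only that $x_{n+1}$ lie in $C$, that $f(x_{n+1})\le f(x_n)$, and that for some numbers $\eta_n\to0$

$$\langle g_{n+1},y-x_{n+1}\rangle\ge-\eta_n\quad\text{for } y=x_n' \text{ and for } y=x_j,\ j\in S_n. \tag{2.1}$$

The exact step satisfies this with $\eta_n=0$.

**Theorem 2.1:** Let $f$ be convex and Fréchet differentiable on an open convex set containing $C$. Let the directions be feasible and the steps be as above. If infinitely many indices are permanent, then $g_n$ converges in norm and $z_n\to0$.

**Proof:** A tangent plane bounds $f$ below on $C$, so $f(x_n)$ decreases to a limit $f_\infty$. Some subsequence of the permanent iterates converges weakly to a point $\bar x$ in $C$. Put $\bar g=\nabla f(\bar x)$. Passing to the limit in $f(x_j)\ge f(\bar x)+\langle\bar g,x_j-\bar x\rangle$ gives $f(\bar x)\le f_\infty$.

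Given $\varepsilon>0$, choose $\rho>0$ so that $f(\bar x+h)$ is defined and

$$f(\bar x+h)\le f_\infty+\langle\bar g,h\rangle+\varepsilon\|h\|\qquad\text{for }\|h\|\le2\rho .$$

By Mazur's theorem there is a finite convex combination $y$ of permanent iterates with $\|y-\bar x\|\le\rho$ and $|\langle\bar g,y-\bar x\rangle|\le\varepsilon\rho$. For all large $n$ these iterates are stored, so Equation 2.1 gives $\langle g_n,y-x_n\rangle\ge-\eta_{n-1}$. Hence for every unit vector $u$

$$\begin{aligned}
f_\infty-\eta_{n-1}+\rho\langle g_n,u\rangle&\le f(x_n)+\langle g_n,y+\rho u-x_n\rangle\\
&\le f(y+\rho u)\le f_\infty+\rho\langle\bar g,u\rangle+3\varepsilon\rho .
\end{aligned}$$

Therefore $\|g_n-\bar g\|\le3\varepsilon+\eta_{n-1}/\rho$ for all large $n$, and $g_n\to\bar g$.

Finally, Equation 2.1 with $y=x_n'$ and the convexity of $f$ give

$$\begin{aligned}
0\le z_n&=\langle g_{n+1}-g_n,p_n\rangle+\langle g_{n+1},x_{n+1}-x_n'\rangle+\langle g_{n+1},x_n-x_{n+1}\rangle\\
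&\le D\|g_{n+1}-g_n\|+\eta_n+f(x_n)-f(x_{n+1}),
\end{aligned}$$

which tends to zero.

Q.E.D.

**Remark.** The middle of the proof is the argument behind Šmulian's criterion for Fréchet differentiability [2]. The gradient need not even be bounded on $C$. The theorem applies, for example, to $\sum_{i\ge1}t_i^{2i}$ on the unit ball of $\ell^2$. It also applies to $\int_\Omega\exp(u^2)$ on any ball of $H_0^1(\Omega)$, with $\Omega$ a bounded plane domain, although this functional is unbounded on large balls [10].

## 3. Step-length using an arbitrary storage rule.

We now construct a bad problem for a given rule. As in the resisting oracles of [11], we reveal the data one stage at a time and use a new coordinate at each stage. We also need a path which travels far by small orthogonal steps while its norm stays bounded. Such spirals are familiar from Hundal's example for alternating projections [8].

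**Lemma 3.1:** There is a sequence $W_0=0,W_1,W_2,\dots$ in $\ell^2$, converging weakly to zero, such that $\frac18\le\|W_i\|\le1$ for $i\ge1$ and

$$W_{i+1}\ne W_i,\qquad\langle W_{i+1}-W_i,W_i\rangle=0\qquad\text{for }i\ge 0.$$

**Proof:** Let $u_0,u_1,\dots$ be orthonormal and put $W_1=u_0/8$. For $k=0,1,\dots$, pass from a positive multiple of $u_k$ to one of $u_{k+1}$ in $N=2^{k+1}$ steps. Each step rotates the vector through $\theta=\pi/(2N)$ in the plane of $u_k,u_{k+1}$ and divides it by $\cos\theta$. This gives the orthogonality.

Since $\tan\theta\le4\theta/\pi=2/N$, these $N$ steps multiply the squared norm by at most $\exp(4/N)$. The product of all these factors is at most $\exp4<64$. The sequence is thus bounded, and each coordinate is eventually zero.

Q.E.D.

**Theorem 3.1:** Let a storage rule and a number $\Lambda\ge1$ be given. There are a closed convex set $C$ in the ball of radius $\sqrt3$ of $\ell^2$, a functional $f$ on $\ell^2$, and points $x_n,x_n'$ in $C$ with the following properties. Here $S_n$ is the memory which the rule produces from these data.

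1) The functional $f(x)-\frac14\|x\|^2$ is convex. Moreover $f$ is Lipschitz on bounded sets, Gâteaux differentiable everywhere, and $C^\infty$ except at one point at most. If the rule is forgetful, $f$ is $C^\infty$ everywhere.

2) $\langle g_n,y-x_n'\rangle\ge\Lambda\|y-x_n'\|$ for all $y$ in $C$.

3) The point $x_{n+1}$ lies on the segment $[x_n,x_n']$ and is the unique minimizer of $f$ on the affine hull of $\{x_j,x_j':j\in S_n\}$.

4) $0\in C$ and $\min f=f(0)=0$, while $f(x_n)>\frac37$ and $z_n\ge\Lambda$ for all $n$.

**Proof:** Put $K=6(\Lambda+1)$. Write $\ell^2$ as the orthogonal sum of a line with unit vector $a$, a space with orthonormal basis $e_0,e_1,\dots$, and copies $H_0,H_1,\dots$ of $\ell^2$. *Spiral $s$* is the sequence $W_i^s=2^{-s-2}W_i$, placed in $H_s$.

*The points.* At each stage $n=0,1,\dots$ we advance exactly one spiral $s\le n$ by one position. Let $i_s(n)$ be the number of advances of spiral $s$ before stage $n$. Put

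$$T_n=\{n\}\cup\{j,\,j+1: j\in S_{n-1}\}.$$

Call spiral $s\le n$ *free* at stage $n$ if $i_s(m)\in\{0,i_s(n)\}$ for every $m$ in $T_n$. Spiral $n$ has never moved, so it is free. We advance the free spiral with the least number $s$.

Starting from $q_0=a$, and writing $i=i_s(n)$, define

$$c_n=W^s_{i+1}-W^s_i,\qquad\delta_n=\|c_n\|>0,\qquad b_n=c_n+\delta_ne_n,\qquad q_{n+1}=q_n+b_n,$$

$$x_n=\frac{q_n}{\|q_n\|^2},\qquad x_n'=(1-2\delta_n)x_n+\frac{b_n}{\delta_n},\qquad\sigma_n=\frac{\min(\delta_{n-1},\delta_n)^2}{20},$$

with $\delta_{-1}=\frac14$. We give the rule the points $x_n,x_n'$ together with the values

$$f(x_n)=\tfrac12\|x_n\|^2+2\sigma_n,\qquad g_n=x_n-Ke_n . \tag{3.1}$$

It returns $S_n$, and the next stage begins. We verify below that these values come from a single functional.

The component of $q_m$ in $H_s$ is $W^s_{i_s(m)}$, and $q_m$ is orthogonal to $e_n$ for $m\le n$. Since the advancing spiral is free, Lemma 3.1 gives

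$$\langle b_n,q_m\rangle=0\qquad\text{for }m\in T_n. \tag{3.2}$$

In particular $\|q_{n+1}\|^2=\|q_n\|^2+2\delta_n^2$. By Pythagoras' theorem, spiral $s$ contributes at most $4^{-s-2}$ to $\sum\delta_n^2$. Hence

$$\delta_n\le\tfrac14,\qquad\sum\delta_n^2\le\tfrac1{12},\qquad\tfrac67\le\|x_n\|^2\le1,\qquad\|x_n'\|^2\le3 .$$

With $t_n=\delta_n/\|q_{n+1}\|^2$, which lies in $(0,\frac14]$, we have

$$(1-t_n)x_n+t_nx_n'=\frac{(\|q_{n+1}\|^2-2\delta_n^2)\,x_n+b_n}{\|q_{n+1}\|^2}=x_{n+1}. \tag{3.3}$$

Let $C$ be the closed convex hull of $0$, $x_0$ and all the $x_n'$. By Equation 3.3 it contains every $x_n$. The definitions also give

$$\langle e_n,x_m\rangle=0\ \ (m\le n),\qquad\tfrac67\delta_n\le\langle e_n,x_m\rangle\le\delta_n\ \ (m>n), \tag{3.4}$$

$$\langle e_n,x_m'\rangle=0\ \ (m<n),\qquad\langle e_n,x_n'\rangle=1,\qquad0\le\langle e_n,x_m'\rangle\le\tfrac14\ \ (m>n). \tag{3.5}$$

*Their cluster points.* There are two cases.

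In the first case, some spiral $s$ advances infinitely often. The component of $x_n$ in $H_s$ then tends weakly to zero, and its norm is eventually bounded away from zero. Consequently

$$\liminf_{n\to\infty}\|x-x_n\|>0 \tag{3.6}$$

for every $x$.

In the second case, every spiral advances finitely often. Each $H_s$-component of $q_n$ is then eventually constant and has norm at most $2^{-s-2}$. Since also $\sum\delta_n^2<\infty$, the sequence $q_n$ converges in norm. So $x_n$ converges to a point $x_\infty$, and Equation 3.6 holds for every $x\ne x_\infty$.

A forgetful rule always leads to the first case. To see this, let $J$ exceed every permanent index, and suppose that none of the spirals $0,\dots,J$ advances at any stage $n\ge N$, where $N\ge J$. The indices in $[J,N)$ are eventually discarded. So for large $n$, each $m$ in $T_n$ satisfies $m\le J$ or $m\ge N$. If $m\le J$ then $i_J(m)=0$, and if $m\ge N$ then $i_J(m)=i_J(n)$. Spiral $J$ is therefore free at stage $n$. Hence one of the spirals $0,\dots,J$ advances at that stage, a contradiction.

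*The functional.* Let $\xi_0,\xi_1,\dots$ be independent random variables with a common $C^\infty$ density supported in $[1,3]$ and with mean $2$. Define

$$\psi_n(x)=-\tfrac14\|x-x_n\|^2-K\langle e_n,x\rangle,$$

$$f(x)=\tfrac12\|x\|^2+\mathbb E\,\max\Big\{0,\ \sup_{n\ge0}\big[\psi_n(x)+\sigma_n\xi_n\big]\Big\}.$$

The $\psi_n$ are uniformly bounded and uniformly Lipschitz on each bounded set, so $f$ is finite and Lipschitz on bounded sets. Each $\frac14\|x\|^2+\psi_n(x)$ is affine. Thus $f(x)-\frac14\|x\|^2$ is an average of suprema of convex functionals, and is convex.

Let $x$ satisfy Equation 3.6. Since $\langle e_n,x\rangle\to0$ and $\sigma_n\to0$, we have $\limsup[\psi_n(x)+3\sigma_n]<0$. By the uniform Lipschitz bound there is an $N$ such that the terms with $n>N$ are negative throughout a neighborhood of $x$. On that neighborhood

$$f=\tfrac12\|\cdot\|^2+G(\psi_0,\dots,\psi_N),$$

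where $G$ is the convolution of $\max\{0,r_0,\dots,r_N\}$ with a $C^\infty$ density of compact support. Hence $f$ is $C^\infty$ near $x$.

It remains to consider $x_\infty$ in the second case. By Equation 3.4, the numbers $\kappa_n=K\langle e_n,x_\infty\rangle-3\sigma_n$ are positive. For any vector $w$,

$$\psi_n(x_\infty+tw)+3\sigma_n\le-\kappa_n+K|t|\,|\langle e_n,w\rangle| .$$

So for each $N$ and all sufficiently small $|t|$,

$$0\le f(x_\infty+tw)-\tfrac12\|x_\infty+tw\|^2\le K|t|\sup_{n\ge N}|\langle e_n,w\rangle| .$$

The supremum tends to zero as $N\to\infty$. Hence $f$ has the Gâteaux derivative $x_\infty$ at $x_\infty$. This proves 1).

*The announced values.* By Equation 3.4,

$$\psi_m(x_n)\le-\tfrac67K\delta_m<-3\sigma_m\qquad(m<n),$$

$$\psi_m(x_n)\le-\tfrac14\langle e_{m-1},x_m-x_n\rangle^2\le-\tfrac9{49}\delta_{m-1}^2<-3\sigma_m\qquad(m>n).$$

Also $\psi_n(x_n)=0$. At $x_n$, therefore, the $n$-th term of the supremum is at least $\sigma_n$ and all the others are negative, whatever the values of the $\xi_m$. It follows that

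$$f=\tfrac12\|\cdot\|^2+\psi_n+2\sigma_n$$

near $x_n$. This verifies Equation 3.1.

*Property 2).* Let $y\neq x_n'$ be one of the points generating $C$. Then $\|y-x_n'\|<4$, and Equations 3.4 and 3.5 give

$$\langle g_n,y-x_n'\rangle\ge\tfrac34K-\|y-x_n'\|\ge\big(\tfrac3{16}K-1\big)\|y-x_n'\|\ge\Lambda\|y-x_n'\| .$$

The functional $\langle g_n,y-x_n'\rangle-\Lambda\|y-x_n'\|$ is concave and continuous in $y$. It is therefore nonnegative on all of $C$.

*Property 3).* Let $j\in S_n$ and $m\in\{j,j+1\}$. A discarded index never returns, so $m\in T_r$ whenever $m\le r\le n$. Summing Equation 3.2 over these $r$ gives $\langle q_{n+1},q_m\rangle=\|q_m\|^2$, that is, $\langle q_{n+1},x_m\rangle=1$.

By Equation 3.3, $x_j'$ is an affine combination of $x_j$ and $x_{j+1}$. Thus $\langle q_{n+1},y\rangle=1$ for every $y$ in the affine hull in 3). That hull contains $x_{n+1}$ and is orthogonal to $e_{n+1}$. Hence $\langle g_{n+1},y-x_{n+1}\rangle=0$ on it, and strong convexity gives 3).

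*Property 4).* Since $\psi_n(0)\le-\frac3{14}<-3\sigma_n$, we have $f(0)=0$. Also $f(x)\ge\frac12\|x\|^2$ for all $x$. Equation 3.1 gives $f(x_n)>\frac37$ and $z_n=K+2\delta_n\|x_n\|^2\ge\Lambda$.

Q.E.D.

**Remark.** The error $\frac37$, the strong convexity constant and the bound on $C$ do not depend on the rule. The Lipschitz constant of $f$ on $C$ is bounded in terms of $\Lambda$ alone. Thus a larger bounded memory does not even reduce the limiting error in this example.

## 4. Conditional gradients.

Here the feasible direction is chosen so that

$$\langle g_n,x_n'\rangle\le\min_{y\in C}\langle g_n,y\rangle+\varepsilon_n,\qquad\varepsilon_n\to0 .$$

As in Proposition 4.1 of [3], convexity gives

$$f(x_n)-\min_Cf\le z_n+\varepsilon_n. \tag{4.1}$$

Theorem 2.1 now yields the following.

**Corollary 4.1:** Let $f$ be convex and Fréchet differentiable on an open convex set containing $C$. If infinitely many indices are permanent, then the conditional gradient method with the exact or approximate simplex step of Section 2 generates a minimizing sequence.

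In the other direction, property 2) of Theorem 3.1 makes $x_n'$ the unique minimizer of $\langle g_n,\cdot\rangle$ on $C$. Property 3) makes $x_{n+1}$ the unique result of the simplex step. By induction, the exact method started at $x_0$ must generate the sequence of that theorem.

**Corollary 4.2:** For every forgetful storage rule there are a bounded closed convex set $C\subset\ell^2$, a starting point, and a strongly convex $C^\infty$ functional, Lipschitz on bounded sets, for which the exact conditional gradient method with the exact simplex step satisfies

$$f(x_n)>\min_Cf+\tfrac37\qquad\text{for all }n.$$

For an arbitrary storage rule the same is true with a functional that is Gâteaux differentiable everywhere and $C^\infty$ except at one point at most.

**Corollary 4.3:** For a memory $\{S_n\}$ fixed in advance, the following statements about the exact method are equivalent.

1) Infinitely many indices are permanent.

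2) The method generates a minimizing sequence for every $\mathcal H$, every $C$, every starting point and every Fréchet differentiable convex $f$.

3) It does so in $\ell^2$ for every $C$, every starting point and every strongly convex $C^\infty$ functional that is Lipschitz on bounded sets.

For example, it suffices to keep $x_1,x_2,x_4,x_8,\dots$ along with the current point, or any sparser infinite selection. It does not suffice to keep all of $x_{m_n},\dots,x_n$ if $m_n$ increases to infinity, however slowly.

**Remark.** By property 3), Corollary 4.2 is unchanged if the simplex is replaced by any convex set which contains $[x_n,x_n']$ and lies in the affine hull of the stored points $x_j,x_j'$. Its first assertion therefore covers restricted simplicial decomposition [6] with any fixed bound on the number of columns and deterministic tie-breaking. Its second covers the method which keeps every $x_j'$.

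**Remark.** For Daniel's window $S_n=\{n-k,\dots,n\}$, with negative indices omitted, there is a shorter example on a standard set if strong convexity is given up. Let $C$ be the closed convex hull of the unit vectors $e_0,e_1,\dots$ of $\ell^2$; it contains $0$. With $\xi_n$ as before and $\sigma_n=8^{-n-1}$, put

$$h_n=e_n-e_{n+1}+(1+\sigma_n)\sum_{j=\max(0,n-k-1)}^{n-1}e_j,$$

$$f(x)=\mathbb E\max\Big\{\tfrac12,\ \sup_n\big[\langle h_n,x\rangle+\sigma_n\xi_n\big]\Big\}.$$

The $h_n$ are bounded and tend weakly to zero, so $f$ is convex, Lipschitz and $C^\infty$, as before. At $e_n$ the $n$-th term is at least $1+\sigma_n$ and every other term is at most $1+\sigma_n/2$. Hence $\nabla f(e_n)=h_n$, and $x_n=e_n$ gives $x_n'=e_{n+1}$. Since $\langle h_{n+1},e_j-e_{n+1}\rangle>0$ for $j\in S_n$, the simplex step gives $x_{n+1}=e_{n+1}$. But $f(e_n)>1$ and $f(0)=\frac12$.

## 5. Projected gradients.

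Let the $A_n$ be self-adjoint with $mI\le A_n\le MI$ and $m>0$, and let $\alpha_n\ge\alpha>0$. Following [3], let $x_n'$ be the projection of $x_n-\alpha_nA_n^{-1}g_n$ onto $C$ in the metric $\langle\cdot,A_n\cdot\rangle$. It is the unique point of $C$ such that

$$\langle\alpha_ng_n+A_np_n,\,y-x_n'\rangle\ge0\qquad\text{for all }y\text{ in }C. \tag{5.1}$$

**Corollary 5.1:** Corollaries 4.1, 4.2 and 4.3 hold for these directions. In Corollary 4.2, one problem serves for all choices of $A_n$ and $\alpha_n$ with given bounds $M$ and $\alpha$.

**Proof:** Taking $y=x_n$ in Equation 5.1 gives $\langle p_n,A_np_n\rangle\le\alpha_nz_n$, so the direction is feasible. Now take for $y$ a minimizer $x^*$ of $f$ on $C$, and apply the Cauchy–Schwarz inequality in the metric of $A_n$. As in Theorem 5.1 of [3], we obtain

$$f(x_n)-f(x^*)\le z_n+\langle g_n,x_n'-x^*\rangle\le z_n+D\sqrt{Mz_n/\alpha}. \tag{5.2}$$

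The positive statements follow from Theorem 2.1.

For the negative statements, apply Theorem 3.1 with $\Lambda=\max(1,4M/\alpha)$. Since $\|A_np_n\|\le4M$, property 2) implies Equation 5.1. The points $x_n'$ of that theorem are therefore the required projections.

Q.E.D.

**Remark.** The failure is caused by minimizing. Let $f$ be convex and Fréchet differentiable, so that $\nabla f$ is continuous [2], and use either direction algorithm. Set $x_{n+1}=x_n+t_np_n$, where $t_n$ is the first of $1,\theta,\theta^2,\dots$, with $0<\theta<1$, to satisfy

$$f(x_n)-f(x_n+tp_n)\ge\tfrac12tz_n ,$$

and $t_n=0$ if $z_n=0$. A familiar argument, for which we claim no novelty, shows that this sequence is minimizing.

Suppose $\liminf z_n>0$. Then $\sum t_n<\infty$, so $x_n$ converges in norm. For large $n$ the trial point $y_n=x_n+(t_n/\theta)p_n$ was rejected, and convexity gives $\langle\nabla f(y_n)-g_n,p_n\rangle>\frac12z_n$. The left side tends to zero by continuity, a contradiction. Thus $\liminf z_n=0$, and Equation 4.1 or 5.2 applies to the monotone sequence $f(x_n)$.

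Backtracking therefore solves the smooth problems of Theorem 3.1 with no memory at all. In Theorem 3.2 of [3], as applied to these two methods and convex $f$, uniform continuity is needed only because the backtracking point may be replaced by a better one.

Our examples are necessarily infinite-dimensional, since a continuous gradient is uniformly continuous on a compact set. The negative results concern deterministic rules which store the points $x_j$ and $x_j'$ themselves. We have not decided whether a randomized rule, or one which stores running averages of these points, can succeed with bounded storage.

## Abstract

We study conditional gradient and variable metric projected gradient methods which minimize, at each step, over the simplex spanned by stored iterates and the new direction point. For a storage schedule fixed in advance, they minimize every Fréchet differentiable convex functional on every bounded closed convex subset of a Hilbert space if and only if infinitely many iterates are never discarded. Every deterministic rule that stores boundedly many iterates, including exact line search, fails on some strongly convex $C^\infty$ problem in $\ell^2$. Under Gâteaux differentiability alone, every deterministic storage rule fails on some problem.

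**Key words:** constrained minimization, step-length algorithms, conditional gradients, projected gradients, simplicial decomposition, uniform continuity.
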